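# Oracally efficient estimation of the error distribution in functional autoregression: a sharp smoothness threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Liu, Cheng and Yang [*Ann. Statist.* **42** (2014) 654–668] estimated the error distribution of a scalar autoregression as efficiently as if the errors were observed, and conjectured that this is also possible in functional autoregression. We study the question for causal autoregressions of curves on $[0,1]$ with i.i.d. centered errors. The curves have mean square smoothness $\beta$, and the errors satisfy a moment equivalence condition and a nondegeneracy condition of the same order $\beta$. The operators are bounded on $L^r$, $2\le r<\infty$, or on $C[0,1]$, which we count as $r=\infty$. No compactness, source condition or eigenvalue gap is assumed.

If $\beta>(2r)^{-1/2}$, and so for every $\beta>0$ when $r=\infty$, we construct residuals whose empirical distribution is within $o(n^{-1/2})$ of that of the errors, uniformly over any class of bands satisfying a bracketing condition. This gives a Kolmogorov confidence band for the distribution of the maximal error, and a prediction band with coverage error $o(n^{-1/2})$. If $\beta<(2r)^{-1/2}$, every estimator of that distribution fails to be $\sqrt n$-consistent in some Gaussian model meeting the conditions, and we find the best possible exponent. The case of equality is left open.

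## 1. Introduction

Let $\{X_t\}$ be a functional autoregression, FAR($p$), in the sense of [3]:
$$X_t=\phi_1X_{t-1}+\cdots+\phi_pX_{t-p}+Z_t .\tag{1.1}$$
Here $X_t$ and $Z_t$ are continuous random curves on $[0,1]$, the $\phi_i$ are unknown linear operators, and the errors $Z_t$ are i.i.d. and centered. The curves $X_{1-p},\dots,X_n$ are observed. To forecast the whole curve $X_{n+1}$ with a stated confidence, one needs the probabilities $F(B)=P(Z_t\in B)$ of *bands*
$$B=\{y\in C[0,1]: l(s)\le y(s)\le u(s)\text{ for all }s\},$$
where $l,u$ are arbitrary extended real functions. These probabilities play the role of the cumulative distribution function (c.d.f.). With $\|\cdot\|$ the supremum norm, we also write $F(z)=P(\|Z_t\|\le z)$ for the c.d.f. of the maximal error.

For scalar autoregression, the equivalence of the residual and error empirical c.d.f.s goes back to [2]. Growing numbers of parameters are treated in [11] and [15]. Oracle efficiency of the kernel estimator and a simultaneous confidence band (SCB) were obtained in [23], where Theorem 2 is conjectured to extend to functional autoregression. That term is also used for nonlinear scalar models; we take it to mean (1.1).

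For curve-valued errors, the results we know give consistency. In [8] the residual distribution is shown to be consistent for a Hilbert–Schmidt operator, under conditions on the covariance eigenvalues. Asymptotically valid prediction bands are given in [1] and [19]. The $\sqrt n$ expansions in [18] concern scalar errors with functional covariates. Minimax prediction in FAR models is studied in [16].

If the errors were available, one would use
$$F_n(B)=n^{-1}\sum_{t=1}^n1_B(Z_t),\qquad \tilde F(z)=n^{-1}\sum_{t=1}^n\int_{-\infty}^zK_h(x-\|Z_t\|)\,dx,\tag{1.2}$$
where $K$ is a probability density on $[-1,1]$ and $K_h=h^{-1}K(\cdot/h)$. We replace the errors by residuals, built as follows.

Expand curves as $x=\sum_\lambda\ell_\lambda(x)e_\lambda$ in the wavelet basis of Section 2, and let $|\lambda|$ be the level of $\lambda$. Regard $\mathbf X_t=(X_t,\dots,X_{t-p+1})$ as a function on $p$ copies of $[0,1]$. For a finite signed measure $\nu$ on this set, let $\nu(\mathbf X_t)$ be the integral and $|\nu|$ the total variation. Given $N$, let $\hat\nu_\lambda$ be a measurable solution of the lasso problem [20]
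$$\text{minimize }\sum_{t=1}^N\{\ell_\lambda(X_t)-\nu(\mathbf X_{t-1})\}^2\quad\text{subject to}\quad|\nu|\le2^{|\lambda|/r}\log N,\tag{1.3}$$
with $r$ as in condition (C1) below. Fix $\tau>0$. For $N=1,2,4,\dots$ and $2N\le t<4N$, put
$$\hat X_t=\sum_{2^{|\lambda|}\le N^\tau}\hat\nu_\lambda(\mathbf X_{t-1})e_\lambda,\qquad\hat Z_t=X_t-\hat X_t,\tag{1.4}$$
and let $\hat Z_1=X_1$. Define $\hat F_n$ and $\hat F$ by (1.2) with $\hat Z_t$ in place of $Z_t$. The values of $F_n,\hat F_n$ at the band $\{\|y\|\le z\}$ are written $F_n(z),\hat F_n(z)$, and $d(F_1,F_2)=\sup_z|F_1(z)-F_2(z)|$.

The residual errors $\hat Z_t-Z_t$ are generally much larger than $n^{-1/2}$. Oracle efficiency therefore requires a second-order expansion of $v\mapsto P(Z_t+v\in B)$. For Gaussian errors of smoothness $\beta$, a change of measure would require $v$ to have $\beta+1/2$ square integrable derivatives. We show that, under our conditions, Hölder smoothness $\beta/2$ is enough, uniformly over all bands. Above the threshold, the residual errors are $o(n^{-1/4})$ in that norm, apart from a part that is uniformly $o(n^{-1/2})$. Below the threshold, a lower bound shows that no other method can succeed.

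Several tools are borrowed. Operators are estimated by multiscale wavelet regression in [4]. Smooth maxima and Gaussian interpolation are used as in [5], and Lemma A.2 uses the small-ball method of [17]. Derivatives of crossing probabilities with respect to the boundary are studied in [13] and [14], for diffusions and Brownian motion. Our lower bound uses priors with matching moments [12]. It rests on the difficulty, identified in [10] and [22], of estimating a noise level when the covariance of many regressors is unknown.

Section 2 states the results, Section 3 describes the construction of the bands, and Section 4 gives examples. All proofs are in the Appendix.

## 2. Asymptotic results

Fix $\beta>0$, $r\in[2,\infty]$ and an integer $m>\beta+1$. Let $E_r=L^r[0,1]$ for $r<\infty$ and $E_\infty=C[0,1]$. Write $\|\xi\|_q=(E|\xi|^q)^{1/q}$, let $\nabla_\delta^m$ be the $m$th difference with step $\delta$, and let $\partial_b$ be the derivative in the direction of a curve $b$.

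For $0<\delta\le1$, a *$\delta$-bump* is a function $b\in C^m[0,1]$ that vanishes outside an interval of length $\delta$ and has $\|b^{(k)}\|\le\delta^{-k}$ for $0\le k\le m$. A *test function* is a bounded $C^1$ function, with bounded gradient, of finitely many values of a curve.

We use the orthogonal wavelets on $[0,1]$ of [6], of class $C^m$ and with at least $m$ vanishing moments. The coarsest level $j_0\ge1$ includes the scaling functions, and each level $j>j_0$ has $2^j$ elements. For $|\lambda|=j$ we normalize by $\int e_\lambda^2=2^{-j}$, so that $\ell_\lambda(x)=2^j\int xe_\lambda$. Then $\|e_\lambda^{(k)}\|\le C2^{jk}$ for $k\le m$, and $e_\lambda$ is supported in an interval $I_\lambda$ of length at most $C2^{-j}$. Any interval of length $2^{-j}$ meets at most $C$ of the $I_\lambda$ of level $j$.

Define
$$\theta=\frac{1+2\beta}{2+2\beta},\qquad\tau_*=\frac{\beta+1/2}{\beta+1/r},\qquad\kappa_*=\beta\tau_* .$$
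Always $\theta>1/2$, while $\kappa_*>1/2$ exactly when $\beta>(2r)^{-1/2}$. The conditions are as follows.

**(C1)** The $\phi_i$ are bounded on $E_r$. The $Z_t$ are i.i.d. and centered, and $E\|X_0\|^2+E\|Z_0\|^2<\infty$. The process is causal: $X_t=\sum_{k\ge0}\Psi_kZ_{t-k}$ in $E_r$, where $\Psi_0$ is the identity and the operator norms of the $\Psi_k$ are $O(\rho^k)$ for some $\rho<1$.

**(C2)** $\|\nabla_\delta^mX_0(s)\|_2\le C\delta^\beta$ whenever $0\le s\le s+m\delta\le1$.

**(C3)** For each $q\ge2$ there is $C_q$ such that $\|\nu(Z_0)\|_q\le C_q\|\nu(Z_0)\|_2$ for all finite signed measures $\nu$.

**(C4)** For every $\delta$-bump $b$ there is a random variable $S_b$ with $E\,\partial_bg(Z_0)=E\{g(Z_0)S_b\}$ for all test functions $g$, and $\|S_b\|_q\le C_q\delta^{-\beta}$ for each $q\ge2$.

**(C5)** The truncation exponent $\tau$ satisfies $\kappa:=\min\{\theta,\ \tau\beta,\ 1/2+\beta-\tau/r\}>0$.

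The variable $S_b$ is the score for a shift in direction $b$. Thus (C4) takes the place of smoothness of the error density. It says that the errors have random variation of size $\delta^\beta$ at scale $\delta$. Section 4 gives Gaussian and non-Gaussian examples.

The first result is uniform over a class $\mathcal B$ of bands, subject to the usual polynomial bracketing condition for a Donsker class of sets.

**(C6)** For some $\gamma\in(0,1)$ and all $\varepsilon\in(0,1]$, there are at most $\exp(C\varepsilon^{-\gamma})$ pairs of bands $B^-\subset B^+$ with $F(B^+)-F(B^-)\le\varepsilon$, such that each $B\in\mathcal B$ lies between the two members of some pair.

**Theorem 1.** *Under (C1)–(C6), for all $\eta,A>0$,*
$$P\Big\{\sup_{B\in\mathcal B}|\hat F_n(B)-F_n(B)|>n^\eta\big(n^{-\kappa}+n^{-1/2-\kappa(1-\gamma)/4}\big)\Big\}=O(n^{-A}).$$
*In particular, the supremum is almost surely $o(n^{-1/2})$ if*
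$$1/(2\beta)<\tau<r\beta .\tag{2.1}$$
*Such a $\tau$ exists if and only if $\beta>(2r)^{-1/2}$.*

For the maximal error, (C6) is automatic. This gives the functional counterpart of Theorem 2 of [23].

**Theorem 2.** *Under (C1)–(C5), for every $\eta>0$ and any choice of bandwidth, almost surely*
$$d(\hat F,\tilde F)\le d(\hat F_n,F_n)=O\big(n^{-\kappa+\eta}+n^{-1/2-\kappa/4+\eta}\big).\tag{2.2}$$
*If (2.1) holds, both distances are $o(n^{-1/2})$. If $\beta\le(2r)^{-1/2}$ and $\tau=\tau_*$, then $d(\hat F_n,F)=O_p(n^{-\kappa_*+\eta})$.*

For $0<\alpha<1$, let $L_{1-\alpha}$ be the $(1-\alpha)$-quantile of the Kolmogorov distribution, and let $\hat z=\inf\{z:\hat F_n(z)\ge1-\alpha\}$.

**Corollary 1.** *Under (C1)–(C4) and (2.1),*
$$P\big\{|\hat F_n(z)-F(z)|\le L_{1-\alpha}/\sqrt n\ \text{ for all }z\big\}\to1-\alpha .\tag{2.3}$$
*The same holds for $\hat F$ if $h=o(n^{-1/2})$. Moreover, for some $c>0$,*
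$$P\{\|X_{n+1}-\hat X_{n+1}\|\le\hat z\}=1-\alpha+O(n^{-1/2-c}).\tag{2.4}$$

The next theorem shows that neither the threshold nor the exponent $\kappa_*$ can be improved. The model it produces does not change with $n$.

**Theorem 3.** *Let $2\le r<\infty$ and $0<\beta<(2r)^{-1/2}$, so that $\kappa_*<1/2$. For every $\varepsilon>0$ and every sequence of estimators $\check F_n$ based on $X_0,\dots,X_n$, there is a Gaussian FAR(1) process satisfying (C1)–(C4), with $\phi_1$ compact and of norm at most $1/2$ on $L^r$, such that*
$$\limsup_{n\to\infty}P\{d(\check F_n,F)\ge n^{-\kappa_*-\varepsilon}\}\ge1/2 .$$

Since $d(F_n,F)=O_p(n^{-1/2})$, no estimator is oracally efficient in all models satisfying (C1)–(C4) below the threshold. This includes estimators based on Yule–Walker residuals. In the Hilbert space $L^2$ the threshold is $\beta=1/2$, the smoothness of Brownian motion. In $C[0,1]$ every positive smoothness suffices. At $\beta=(2r)^{-1/2}$, Theorem 2 gives the rate $n^{-1/2+\eta}$, and we do not decide whether oracle efficiency is possible.

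## 3. Implementation

Problem (1.3) is convex, and by Carathéodory's theorem it has a solution with at most $N+1$ atoms. The fit is updated only when the sample size doubles. No covariance operator is inverted and no eigenfunction is estimated.

For $r<\infty$, the choice $\tau=\sqrt{r/2}$ satisfies (2.1) for every $\beta$ above the threshold. For $r=\infty$, any $\tau>1/(2\beta)$ will do. The smoothness therefore need not be known exactly, provided the wavelets are regular enough.

The SCB for $F$ is $\hat F_n\pm L_{1-\alpha}/\sqrt n$, cut to $[0,1]$. The prediction band is $\hat X_{n+1}(s)\pm\hat z$, $0\le s\le1$. Neither needs resampling.

## 4. Examples

### 4.1. Error laws

Let $\xi_\lambda$ be i.i.d. standard normal, and put
$$Z^0=\sum_\lambda2^{-|\lambda|\beta}\xi_\lambda e_\lambda .\tag{4.1}$$
Integration by parts gives $S_b=\sum_\lambda2^{|\lambda|\beta}\ell_\lambda(b)\xi_\lambda$. If $2^j\delta\le1$, a $\delta$-bump has $O(1)$ nonzero coefficients of level $j$, each $O(1)$. Otherwise it has $O(2^j\delta)$ of them, each $O\{(2^j\delta)^{-m}\}$. Hence $ES_b^2\le C\delta^{-2\beta}$, and (C4) holds.

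The same argument covers double exponential $\xi_\lambda$, with $\operatorname{sign}\xi_\lambda$ in the score. In both cases (C3) follows from (A.1) below.

Stationary Gaussian errors with spectral density of order $(1+|\omega|)^{-1-2\beta}$, such as Matérn processes, also qualify. Their Cameron–Martin norm is equivalent to the Sobolev norm of order $\beta+1/2$, which is $O(\delta^{-\beta})$ on $\delta$-bumps.

Conditions (C3) and (C4) survive multiplication by an independent positive variable with all positive and negative moments. They also survive the addition of any independent centered curve satisfying (C3). The error law thus ranges over a nonparametric family.

### 4.2. Operators

The bounded operators on $C[0,1]$ include integral operators with continuous kernels, multiplications, time changes, and the maps $x\mapsto x(1)b$. They need not be compact, nor bounded on $L^2$.

Suppose that $Z_0$ satisfies the bound in (C2), and that the $\Psi_k$ have summable operator norms for the norm $\|x\|+\sup_\delta\delta^{-\beta}\|\nabla_\delta^mx\|$. Then (C2) holds, because $E(\xi X_0)=\sum_k\Psi_kE(\xi Z_{-k})$ for every square integrable $\xi$.

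For instance, take stationary Ornstein–Uhlenbeck error curves, so that $\beta=1/2$, and any operators on $C[0,1]$ for which (C1) and (C2) hold. With $\tau\ge4/3$, the bound (2.2) is $O(n^{-2/3+\eta})$.

## Appendix: Proofs

### A.1. Preliminaries

Constants $C,c>0$ may change from line to line. An event has *overwhelming probability* if its complement has probability $O(N^{-A})$ for every $A$. We write $\xi\prec a$ if, for each $\eta>0$, $|\xi|\le N^\eta a$ with overwhelming probability, uniformly in any indices. The notation also applies to nonrandom $\xi$. It absorbs powers of $\log N$ and is preserved by maxima over polynomially many indices. It holds whenever $\|\xi\|_q\le C_qN^{C/q}a$ for all large $q$.

Let $\mathcal F_t=\sigma(Z_s:s\le t)$, and let $Z$ be a generic error curve. Put $\beta_0=\min(\beta,1)/2$, and let $\|x\|_H$ be $\|x\|$ plus the Hölder seminorm of order $\beta_0$.

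For martingale differences $d_t$ and $q\ge2$, the inequalities of Burkholder and Minkowski give
$$\Big\|\sum d_t\Big\|_q\le C_q\Big(\sum\|d_t\|_q^2\Big)^{1/2}.\tag{A.1}$$
If $|d_t|\le4$ and $V$ is the sum of the conditional variances, Freedman's inequality [9] gives
$$P\Big\{\max_k\Big|\sum_{t\le k}d_t\Big|\ge x,\ V\le y\Big\}\le2\exp\{-x^2/(2y+8x)\}.\tag{A.2}$$

Set $L=\lceil\log^2N\rceil$, $\mathbf X_t'=E(\mathbf X_t\mid Z_t,\dots,Z_{t-L+1})$ and $\|\nu\|_*=\|\nu(\mathbf X_0)\|_2$.

**Lemma A.1.** *Under (C1)–(C3), for all $q\ge2$ and $A>0$:*

1. *$\|\nu(\mathbf X_t')\|_q\le\|\nu(\mathbf X_t)\|_q\le C_q\|\nu\|_*$ for all $\nu$.*
2. *$\|\ell_\lambda(Z_t)\|_q\le\|\ell_\lambda(X_t)\|_q\le C_q2^{-|\lambda|\beta}$, and $\|X_t\|_H$ and $\|Z_t\|_H$ have all moments.*
3. *$E\|\mathbf X_t-\mathbf X_t'\|^q=O(N^{-A})$.*

*Proof.* The first inequalities in parts 1 and 2 are Jensen's. If $\nu$ has a bounded density, then $\nu(\mathbf X_0)=\sum_k\nu_k(Z_{-k})$ for finite measures $\nu_k$. So (A.1) and (C3) give part 1. For general $\nu$, approximate weakly by such measures, and use dominated convergence in $L^2$ and Fatou's lemma.

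By Whitney's theorem [7], a continuous $x$ differs on $I_\lambda$ from a polynomial of degree below $m$ by at most $C\sup_{\delta\le|I_\lambda|}\|\nabla_\delta^mx\|$. Apply this to $x=E(\xi X_0)$ with $\|\xi\|_2\le1$. The vanishing moments and (C2) give $\|\ell_\lambda(X_0)\|_2\le C2^{-|\lambda|\beta}$, and part 1 extends this to all $q$. The largest coefficient of level $j$ then has $q$-norm at most $C_q2^{j(1/q-\beta)}$. Multiplying by $2^{j\beta_0}$ and summing, with $q$ large, bounds the Hölder norms.

Finally, the coefficients of level $j$ of $\mathbf X_t-\mathbf X_t'$ have $q$-norm at most
$$C_q\min(2^{-j\beta},2^{j/r}\rho^L)\le C_q2^{-j\beta/2}\rho^{cL}.$$
Summing in the same way proves part 3. ∎

### A.2. The coefficient estimators

By (1.1), $\ell_\lambda(X_t)=\nu_\lambda(\mathbf X_{t-1})+\ell_\lambda(Z_t)$, where $\nu_\lambda=(\ell_\lambda\circ\phi_1,\dots,\ell_\lambda\circ\phi_p)$. The norm of $\ell_\lambda$ on $E_r$ is $O(2^{|\lambda|/r})$. Hence $|\nu_\lambda|\le C2^{|\lambda|/r}$, and $\nu_\lambda$ is feasible in (1.3) for large $N$. Put $\mu_\lambda=\nu_\lambda-\hat\nu_\lambda$.

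**Lemma A.2.** *Under (C1)–(C3), for $|\lambda|=j$ with $2^j\le N^\tau$,*
$$\|\mu_\lambda\|_*\prec a_j:=(2^{-j\beta}N^{-1/2})^\theta\,2^{j(1-\theta)/r}+2^{j/r}N^{-1/2-\beta}.$$

*Proof. Step 1: the noise term.* For an integer $1\le D\le N$, consider the span in $L^2(P)$ of the wavelet coefficients of $\mathbf X_0$ whose level $k$ has $2^k\le D$. It has an orthonormal basis $\zeta_i(\mathbf X_0)$, given by at most $CD$ bounded linear functionals $\zeta_i$. Define
$$c_i(s)=E\{\mathbf X_0(s)\zeta_i(\mathbf X_0)\},\qquad W_s(\mathbf x)=\mathbf x(s)-\sum_ic_i(s)\zeta_i(\mathbf x).$$
Then
$$\nu(\mathbf x)=\sum_i\nu(c_i)\zeta_i(\mathbf x)+\int W_s(\mathbf x)\,\nu(ds),\qquad\sum_i\nu(c_i)^2\le\|\nu\|_*^2 .$$
The variable $W_s(\mathbf X_0)$ is the residual of an orthogonal projection. Lemma A.1 therefore gives $\|W_s(\mathbf X_0)\|_q\le C_qD^{-\beta}$ and, on each copy of $[0,1]$, $\|(W_s-W_{s'})(\mathbf X_0)\|_q\le C_q|s-s'|^{\beta_0}$.

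Let $\xi_t=2^{j\beta}\ell_\lambda(Z_t)$. By (A.1), the sums $N^{-1/2}\sum_{t\le N}\xi_t\zeta_i(\mathbf X_{t-1})$ have bounded moments. Likewise, the process $N^{-1/2}\sum_{t\le N}\xi_tW_s(\mathbf X_{t-1})$ satisfies the same two moment bounds as $W_s(\mathbf X_0)$. By Kolmogorov's continuity criterion and a grid of polynomial size, its supremum has $q$-norm at most $C_qN^{C/q}D^{-\beta}$ for large $q$. Hence, simultaneously for all $\nu$,
$$N^{-1}\sum_{t\le N}\xi_t\nu(\mathbf X_{t-1})\prec N^{-1/2}\big(D^{1/2}\|\nu\|_*+D^{-\beta}|\nu|\big).\tag{A.3}$$

*Step 2: the empirical norm.* Write $\|\nu\|_N^2=N^{-1}\sum_{t\le N}\nu(\mathbf X_{t-1})^2$. We show that, simultaneously for all $\nu$,
$$\|\nu\|_*\prec\|\nu\|_N+N^{-1/2-\beta}|\nu| .\tag{A.4}$$
Fix a small $\eta>0$. Let $\mathcal V=\{\nu:\|\nu\|_*=1,\ |\nu|\le N^{1/2+\beta-\eta}\}$ and $\psi(x)=\min(x^2,1)$. By the Paley–Zygmund inequality and Lemma A.1, $E\psi\{\nu(\mathbf X_0')\}\ge c$ on $\mathcal V$.

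The curves $\mathbf X'_{kL}$, $1\le k\le N'=\lfloor(N-1)/L\rfloor$, are i.i.d. With independent random signs $\epsilon_k$, symmetrization and contraction [21] give
$$E\sup_{\mathcal V}\Big|\frac1{N'}\sum_k\psi\{\nu(\mathbf X'_{kL})\}-E\psi\{\nu(\mathbf X_0')\}\Big|\le CE\sup_{\mathcal V}\Big|\frac1{N'}\sum_k\epsilon_k\nu(\mathbf X'_{kL})\Big| .$$
By the moment bounds of Step 1, the right side is $\prec N^{-1/2}(D^{1/2}+D^{-\beta}N^{1/2+\beta-\eta})$. It tends to zero for $D=\lceil N^{1-\eta/(2\beta)}\rceil$.

By the bounded differences inequality, with overwhelming probability all the averages of $\psi$ are at least $c/2$. Part 3 of Lemma A.1 then gives $\|\nu\|_N^2\ge c/(4L)$ on $\mathcal V$. By homogeneity, every $\nu$ satisfies either $\|\nu\|_*^2\le CL\|\nu\|_N^2$ or $\|\nu\|_*\le N^{-1/2-\beta+\eta}|\nu|$. This proves (A.4).

*Step 3.* Put $w=2^{-j\beta}N^{-1/2}$ and $R=2^{j/r}$. Comparing $\hat\nu_\lambda$ with $\nu_\lambda$ in (1.3) gives
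$$\|\mu_\lambda\|_N^2\le2\Big|N^{-1}\sum_{t\le N}\ell_\lambda(Z_t)\mu_\lambda(\mathbf X_{t-1})\Big| .$$
Since $|\mu_\lambda|\prec R$, (A.3) and (A.4) yield
$$\|\mu_\lambda\|_*^2\prec w^2D+wRD^{-\beta}+R^2N^{-1-2\beta}.$$
If $R/w\le N^{1+\beta}$, take $D=\lceil(R/w)^{1/(1+\beta)}\rceil$. The first two terms are then $O(w^{2\theta}R^{2-2\theta})$. Otherwise take $D=N$, and they are at most the third term. ∎

### A.3. Band probabilities under a shift

For a band $B$, let $\varrho_B(y)=\sup_s\max\{y(s)-u(s),\,l(s)-y(s)\}$. Then $y\in B$ exactly when $\varrho_B(y)\le0$.

We smooth the indicator of $B$ as follows. Truncate $l$ and $u$ to $[-N,N]$, which does not affect membership when $\|y\|<N$. Cut $[0,1]$ into $\lceil N^{\tau+3/\beta_0}\rceil$ equal intervals. An interval $I$ with midpoint $s$ gives two functionals, $y(s)-\inf_Iu$ and $\sup_Il-y(s)$. List all of them as $y_i=\varsigma_iy(s_i)+c_i$, where $\varsigma_i=\pm1$.

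Let $\Lambda=N^{\tau\beta+3}$. The *smooth maximum* over a set of indices is $\Lambda^{-1}\log\sum_ie^{\Lambda y_i}$, the sum running over that set. Denote the smooth maximum over all indices by $M(y)$. Fix a smooth c.d.f. $G$ whose density is supported in $[-1,1]$, and put
$$g_B=G(-N^2M),\qquad k_B=N^2G'(-N^2M),\qquad\pi_i=e^{\Lambda(y_i-M)} .$$
The $\pi_i$ sum to one, and
$$\partial_wg_B=-k_B\sum_i\pi_i\varsigma_iw(s_i).\tag{A.5}$$

**Lemma A.3.** *Under (C4), uniformly in bands $B$, curves $v,v'\in C[0,1]$, $\varepsilon>0$ and large $N$:*

1. *$P\{|\varrho_B(Z+v)|\le\varepsilon\}\le C\varepsilon$, and so $P\{1_B(Z+v)\ne1_B(Z+v')\}\le C\|v-v'\|$.*
2. *$Ek_B(Z+v)\le C$.*
3. *If $V$ is a random continuous curve independent of $Z$, then*
$$|P(Z+V\in B)-Eg_B(Z+V)|\le CN^{-2}+P(\|Z+V\|_H\ge N).$$

*Proof.* Let $M'$ be a smooth maximum, evaluated at $Z+v$, of functionals that all have the same sign. Its derivative along the constant curve $1$ equals that sign, and $1$ is a $1$-bump. Take a smooth $f$ with $0\le f\le4\varepsilon$ and $1_{[-\varepsilon,\varepsilon]}\le f'\le1$. By (C4),
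$$P(|M'|\le\varepsilon)\le Ef'(M')=|Ef(M')S_1|\le C\varepsilon .$$
Each of $\sup(y-u)$ and $\sup(l-y)$ is either identically infinite or a pointwise limit of such smooth maxima. The bound on $Ef'(M')$ passes to the limit, which proves part 1.

Part 2 follows because $M$ is within $\Lambda^{-1}\log2$ of the larger of the two one-sided smooth maxima.

For part 3, let $B'$ be the truncated band. If $\|y\|_H<N$, then $|M(y)-\varrho_{B'}(y)|\le2N^{-2}$. So $g_B(y)=1_B(y)$ unless $|\varrho_{B'}(y)|\le3N^{-2}$. Now condition on $V$ and use part 1. ∎

The next lemma is the main step. Integrating by parts along each wavelet separately would give the bound $2^{j(1+\beta)}$. The factor $2^j$ is removed by showing that the curve comes close to its maximum in only a few places.

**Lemma A.4.** *Under (C4), uniformly in bands $B$, curves $v\in C[0,1]$ and $2^j\le N^\tau$,*
$$\sum_{|\lambda|=j}\ \sup_{\|w\|\le1}|E\,\partial_{e_\lambda}\partial_wg_B(Z+v)|\prec2^{j\beta}.$$

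*Proof.* All functions are evaluated at $Z+v$. Fix $\eta\in(0,1)$ and put $\varepsilon=N^{-\eta}2^{-j\beta}$, so that $\Lambda\varepsilon\ge N$. Let $M_\lambda$ be the smooth maximum over $\{i:s_i\in I_\lambda\}$. Put
$$\Delta_\lambda=M-M_\lambda\ge0,\qquad\mathcal N=\#\{\lambda:|\lambda|=j,\ \Delta_\lambda\le2\varepsilon\}.$$

*Step 1: all moments of $\mathcal N$ are bounded.* Split level $j$ into a bounded number of families, within each of which the intervals $I_\lambda$ are at least $2^{-j}$ apart. Let $M_{\lambda,\varsigma}$ be the smooth maximum over $\{i:s_i\in I_\lambda,\ \varsigma_i=\varsigma\}$. If $\Delta_\lambda\le2\varepsilon$, then for one sign $\varsigma$,
$$M_{\lambda,\varsigma}\ge M-3\varepsilon\ge\max_{\lambda'}M_{\lambda',\varsigma}-3\varepsilon .$$
It suffices to count such $\lambda$ for one family and one sign. Within that family, put
$$p_\lambda=\frac{\exp(M_{\lambda,\varsigma}/\varepsilon)}{\sum_{\lambda'}\exp(M_{\lambda',\varsigma}/\varepsilon)},\qquad R=\sum_\lambda p_\lambda^2 .$$
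Each $\lambda$ to be counted has $p_\lambda\ge e^{-3}\max_{\lambda'}p_{\lambda'}\ge e^{-3}R$. So the count is at most $e^3/R$.

Choose $b_\lambda$ equal to $\varsigma$ on $I_\lambda$ and to zero on the other intervals of the family. It can be taken to be a bounded multiple of a $\delta$-bump with $\delta\asymp2^{-j}$. Then $\partial_{b_\lambda}M_{\lambda',\varsigma}=1\{\lambda=\lambda'\}$, and therefore
$$\varepsilon\,\partial_{b_\lambda}p_\lambda=p_\lambda(1-p_\lambda),\qquad\varepsilon\,\partial_{b_\lambda}R=2p_\lambda(p_\lambda-R).$$
For an integer $k\ge1$, the inequality $\sum p_\lambda^3\le R^{3/2}$ gives
$$\varepsilon\sum_\lambda\partial_{b_\lambda}(p_\lambda R^{-k})=R^{-k}\Big\{1-R-2k\,\frac{\sum_\lambda p_\lambda^3-R^2}{R}\Big\}\ge R^{-k}-(2k+1)R^{1/2-k}.$$

Since $R^{-1}\le C2^j$, each $p_\lambda R^{-k}$ is a test function. By (C4), the expectation of the left side is at most $\varepsilon E(R^{-k}S^*)$, where $S^*=\max_\lambda|S_{b_\lambda}|$. We have $\varepsilon S^*\le1/2$ with overwhelming probability, and $R^{-k}S^*$ has a polynomially bounded second moment. So $\varepsilon E(R^{-k}S^*)\le\frac12ER^{-k}+1$ for large $N$. It follows that
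$$\tfrac12ER^{-k}\le(2k+1)(ER^{-k})^{1-1/(2k)}+1 .$$
Thus $ER^{-k}\le C_k$, and $E\mathcal N^k$ is bounded for large $N$.

*Step 2: localized integration by parts.* Let $f=\partial_wg_B$ with $\|w\|\le1$. By (A.5), $|f|\le k_B$ and
$$|\partial_{e_\lambda}f|\le C(N^4+N^2\Lambda)\sum_{s_i\in I_\lambda}\pi_i=C(N^4+N^2\Lambda)e^{-\Lambda\Delta_\lambda}.$$
Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $\chi_\lambda=\chi(\Delta_\lambda/\varepsilon)$. Then $(1-\chi_\lambda)|\partial_{e_\lambda}f|\le e^{-N/2}$ for large $N$. Also $|\partial_{e_\lambda}\Delta_\lambda|\le C$. By (C4),
$$|E\chi_\lambda\partial_{e_\lambda}f|=|Ef\chi_\lambda S_{e_\lambda}-Ef\,\partial_{e_\lambda}\chi_\lambda|\le E\big[k_B\,1\{\Delta_\lambda\le2\varepsilon\}(|S_{e_\lambda}|+C/\varepsilon)\big].$$
This bound does not involve $w$. The sum in the lemma is therefore at most
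$$E\big[k_B\,\mathcal N\,(\max_\lambda|S_{e_\lambda}|+C/\varepsilon)\big]+o(1).$$
With overwhelming probability, $\mathcal N\le N^\eta$ and $\max_\lambda|S_{e_\lambda}|\le1/\varepsilon$. The integrand has a polynomially bounded second moment, and $Ek_B\le C$. So the sum is $O(N^{2\eta}2^{j\beta})$, and $\eta$ is arbitrary. ∎

**Lemma A.5.** *Assume (C1)–(C4). The linear functional $\mathcal L_B(v)=E\,\partial_vg_B(Z)$ satisfies $|\mathcal L_B(v)|\le C\|v\|$. If $v=\sum_{2^{|\lambda|}\le N^\tau}c_\lambda e_\lambda$ with $|c_\lambda|\le a2^{-|\lambda|\beta/2}$ and $a\le1$, then, uniformly in $B$ and $v$,*
$$P(Z+v\in B)-F(B)-\mathcal L_B(v)\prec a^2+N^{-2}.$$

*Proof.* The first claim follows from (A.5) and Lemma A.3. Since $\|v\|_H\le C\log N$, part 3 of that lemma lets us replace $1_B$ by $g_B$ at a cost $O(N^{-2})$.

Let $v_j$ be the part of $v$ of level $j$. For $j\le k$, apply Lemma A.4 at the coarser level $j$. Uniformly in $x\in[0,1]$,
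$$E\,\partial_{v_j}\partial_{v_k}g_B(Z+xv)\prec a2^{-j\beta/2}\cdot a2^{-k\beta/2}\cdot2^{j\beta}\le a^2 .$$
There are $O(\log^2N)$ pairs of levels, so Taylor's formula completes the proof. ∎

### A.4. Proof of Theorem 1

Consider one block $2N\le t<4N$. Below, $\sum_t$ runs from $2N$ to an arbitrary endpoint in the block, and all bounds hold simultaneously for these endpoints. Put $d_t(B)=1_B(\hat Z_t)-1_B(Z_t)$.

*Step 1: the residual errors.* The curve $U_t=\hat Z_t-Z_t$ is $\mathcal F_{t-1}$-measurable, and
$$U_t=\sum_{2^{|\lambda|}\le N^\tau}\mu_\lambda(\mathbf X_{t-1})e_\lambda+\sum_{2^{|\lambda|}>N^\tau}\ell_\lambda(X_t-Z_t)e_\lambda .$$
By Lemma A.1, the second sum has norm $\prec N^{-\tau\beta}$.

The $\mu_\lambda$ are $\mathcal F_N$-measurable and have polynomially bounded total variation. The curves $\mathbf X'_{t-1}$ in the block are centered, $L$-dependent and independent of $\mathcal F_N$. Condition on $\mathcal F_N$, and split sums over $t$ into $L$ sums of independent terms. Lemmas A.1 and A.2 and inequality (A.1) give, for $|\lambda|=j$,
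$$\mu_\lambda(\mathbf X_{t-1})\prec a_j,\qquad\sum_t\mu_\lambda(\mathbf X_{t-1})\prec N^{1/2}a_j .$$

The first term of $a_j$ is at least the second exactly when $2^j\le N^{\tau_*}$. Its square times $2^{j\beta}$ is a power function of $2^j$. That function equals $N^{-\theta}$ at $1$ and $N^{-\kappa_*}$ at $N^{\tau_*}$. Also $\kappa\le\kappa_*$, because $\tau\beta$ increases in $\tau$, $1/2+\beta-\tau/r$ does not, and both equal $\kappa_*$ at $\tau_*$. Hence
$$a_j\le2N^{-\kappa/2}2^{-j\beta/2}\quad\text{if }2^j\le N^{\tau_*},\qquad a_j\le2N^{-\kappa}\quad\text{if }N^{\tau_*}<2^j\le N^\tau .$$
Let $V_t$ be the part of $U_t$ with $2^{|\lambda|}\le N^{\min(\tau,\tau_*)}$. We have shown that
$$\ell_\lambda(V_t)\prec N^{-\kappa/2}2^{-|\lambda|\beta/2},\qquad\|U_t-V_t\|\prec N^{-\kappa},\qquad\Big\|\sum_tV_t\Big\|\prec N^{(1-\kappa)/2}.$$
In particular $\|U_t\|\prec N^{-\kappa/2}$.

*Step 2: the conditional means.* Since $Z_t$ is independent of $\mathcal F_{t-1}$, Lemmas A.3 and A.5 give, simultaneously for all bands,
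$$E\{d_t(B)\mid\mathcal F_{t-1}\}-\mathcal L_B(V_t)\prec N^{-\kappa}.\tag{A.6}$$
The functional $\mathcal L_B$ is linear and bounded, and $\kappa<1$. So, again simultaneously for all bands,
$$\sum_tE\{d_t(B)\mid\mathcal F_{t-1}\}\prec N^{1-\kappa}.\tag{A.7}$$

*Step 3: the martingale part.* Put $\mathcal M(B)=\sum_t[d_t(B)-E\{d_t(B)\mid\mathcal F_{t-1}\}]$. Choose integers $k_0\le k_1$ with
$$2^{-k_0}\asymp N^{-\kappa/2},\qquad2^{-k_1}\asymp\max\{N^{-\kappa},N^{-1/(1+\gamma)}\}.$$
For $B\in\mathcal B$, let $B_k^-\subset B\subset B_k^+$ be its bracket of size $2^{-k}$. For either sign,
$$\mathcal M(B_{k_1}^\pm)=\mathcal M(B_{k_0}^\pm)+\sum_{k=k_0}^{k_1-1}\{\mathcal M(B_{k+1}^\pm)-\mathcal M(B_k^\pm)\}.$$

By Lemma A.3, the conditional variances of the first term add up to at most $C\sum_t\|U_t\|\prec N2^{-k_0}$. The symmetric difference of $B_k^\pm$ and $B_{k+1}^\pm$ lies in $(B_k^+\setminus B_k^-)\cup(B_{k+1}^+\setminus B_{k+1}^-)$. Applying (A.7) to these four bands, the conditional variances of the $k$th summand add up to $\prec N2^{-k}+N^{1-\kappa}\prec N2^{-k}$. All these bounds hold on one event of overwhelming probability.

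At stage $k$ there are at most $\exp(C2^{k\gamma})$ martingales. Apply (A.2) with $y=N^{1+\eta}2^{-k}$ and $x=N^\eta(N2^{-k(1-\gamma)})^{1/2}$. Since $N2^{-k(1+\gamma)}\ge c$, each probability is at most $2\exp(-cN^\eta2^{k\gamma})$. A union bound gives
$$\sup_{B\in\mathcal B}|\mathcal M(B_{k_1}^\pm)|\prec N^{1/2-\kappa(1-\gamma)/4}.\tag{A.8}$$

*Step 4: conclusion.* By monotonicity of indicators,
$$\Big|\sum_td_t(B)\Big|\le\max_\pm\Big|\sum_td_t(B_{k_1}^\pm)\Big|+\sum_t1\{Z_t\in B_{k_1}^+\setminus B_{k_1}^-\}.$$
By (A.2) and the same union bound, the last sum is $\prec N2^{-k_1}$ simultaneously for all brackets. Now $\gamma/(1+\gamma)\le1/2-(1-\gamma)/4$. With (A.7) and (A.8), this gives
$$\sup_{B\in\mathcal B}\Big|\sum_td_t(B)\Big|\prec N^{1-\kappa}+N^{1/2-\kappa(1-\gamma)/4}.$$

Sum over the blocks with $n^{1/4}\le N\le n$. The earlier blocks contain $O(n^{1/4})$ observations, which is within the bound. Dividing by $n$ proves the probability estimate. Condition (2.1) is equivalent to $\kappa>1/2$, so the Borel–Cantelli lemma gives the almost sure statement. ∎

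### A.5. Proofs of Theorem 2 and Corollary 1

By part 1 of Lemma A.3, $F(z)$ is Lipschitz. So the bands $\{\|y\|\le z\}$ can be covered by $O(1/\varepsilon)$ brackets of size $\varepsilon$, and (C6) holds for every $\gamma\in(0,1)$. Theorem 1 and the identity $\hat F-\tilde F=K_h*(\hat F_n-F_n)$ give (2.2).

If $\beta\le(2r)^{-1/2}$ and $\tau=\tau_*$, then $\kappa=\kappa_*\le1/2$. Together with $d(F_n,F)=O_p(n^{-1/2})$, this completes the proof of Theorem 2.

Kolmogorov's theorem now gives (2.3). If $h=o(n^{-1/2})$, then $d(\tilde F,F_n)=o_p(n^{-1/2})$, by the Lipschitz property and the asymptotic equicontinuity of the empirical process. So (2.3) also holds for $\hat F$.

For (2.4), take the power of two $N$ with $2N\le n+1<4N$, and take a sufficiently small $c\in(0,\kappa-1/2)$. By Theorem 1, $d(\hat F_n,F_{n-L})\le2n^{-1/2-c}$ with overwhelming probability. On that event $z_-\le\hat z\le z_+$, where
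$$z_\pm=F_{n-L}^{-1}(1-\alpha\pm2n^{-1/2-c}).$$
Let $B_\pm=\{\|y\|\le z_\pm\}$. These bands and the $\mu_\lambda$ are $\mathcal F_{n-L}$-measurable, while $\mathbf X_n'$ is centered and independent of $\mathcal F_{n-L}$. By part 3 of Lemma A.1, $E\mathcal L_{B_\pm}(V_{n+1})=O(n^{-1})$. Hence (A.6) gives
$$P(\|\hat Z_{n+1}\|\le z_\pm)=EF(z_\pm)+O(n^{-1/2-c}).$$
The variables $F(z_\pm)$ are uniform order statistics, with means $1-\alpha+O(n^{-1/2-c})$. This proves (2.4). ∎

### A.6. Proof of Theorem 3

We may assume $\kappa_*+\varepsilon<1/2$. Note that $\beta<1/2$ and $\tau_*\ge1$. Fix $\eta\in(0,1)$ with
$$\beta(1+\eta)(\tau_*+\eta)+2\eta<\kappa_*+\varepsilon/2,\tag{A.9}$$
and an integer $k_0>2/\eta$. A constant $\sigma\ge1$ will be chosen in Step 5.

Let $\Pi_0,\Pi_1$ be the normalized positive and negative parts of a finite difference of order $k_0+1$ supported in $[0,1/4]$. These probability measures have equal moments up to order $k_0$. The numbers $b_\iota=\int\vartheta(1+\vartheta)^{-1}\,d\Pi_\iota(\vartheta)$ differ, because the integrand has a nonvanishing derivative of order $k_0+1$. Label the measures so that $b_0<b_1$.

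*Step 1: one block of parameters.* For a sample size $n$, let $D=2^i$ and $Q=2^j$ be the smallest powers of two with $D\ge n^{1+\eta}$ and $Q\ge D^{\tau_*+\eta}$. Given $\iota\in\{0,1\}$, draw independently:

- $\vartheta_1,\dots,\vartheta_n$ from $\Pi_\iota$;
- $v_1,\dots,v_n$ uniformly from the unit sphere of $\mathbb R^D$;
- a $Q\times D$ matrix $H$ with i.i.d. $N(0,1/D)$ entries.

Put
$$T=\sum_{k=1}^n\vartheta_kv_kv_k^\top,\qquad\Theta=T(I+T)^{-1},\qquad\Gamma=H(I+\Theta)H^\top .$$
Let $\bar\vartheta=(n/D)\int\vartheta\,d\Pi_\iota$, which does not depend on $\iota$. With probability tending to one, the following hold.

- (a) The spectral norm of $T$ is at most $1$, and $|n^{-1}\operatorname{tr}\Theta-b_\iota|\le(b_1-b_0)/3$.
- (b) The norm of $H$ from $\ell^2$ to $\ell^r$ is at most $C(1+Q^{1/r}D^{-1/2})$.
- (c) All entries of $T-\bar\vartheta I$ and of $\Gamma-(1+D^{-1}\operatorname{tr}\Theta)I$ are at most $n^{-1/2}$ in absolute value.

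For (a), the Gram matrix of the $v_k$ tends to the identity in spectral norm, since $n/D\to0$ [21]. So the $n$ largest eigenvalues of $T$ are the ordered $\vartheta_k$ times factors that tend uniformly to one, and the law of large numbers applies. Property (b) is Chevet's inequality together with Gaussian concentration [21].

For (c), an entry of the first matrix is a sum of $n$ independent centered terms with $q$-norms $O(1/D)$, so it is $\prec\sqrt n/D$. Given $\Theta$, an entry of the second is a centered Gaussian quadratic form with variance $O(1/D)$, so it is $\prec D^{-1/2}$. Here and below, $\prec$ refers to $N=n$.

The *block prior* draws $\iota$ by a fair coin, and then draws the parameters conditionally on (a)–(c).

*Step 2: the model.* Take independent blocks for sample sizes $n_1<n_2<\cdots$. Let $n_1$ be large, and let the sequence grow so fast that the gaps between the levels of successive blocks are positive and tend to infinity.

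Write $x_t^{(l)}=(2^{l\beta}\ell_\lambda(X_t))_{|\lambda|=l}$, and define $z_t^{(l)}$ likewise. The $z_t^{(l)}$ are independent centered Gaussian vectors. Their covariance is $I+T$ at level $i$ of a block, $\sigma^2I+\Gamma$ at level $j$ of that block, and $I$ at all other levels. Set $x_t^{(l)}=z_t^{(l)}$, except that in each block
$$x_t^{(j)}=H\Theta x_{t-1}^{(i)}+z_t^{(j)} .$$

The coefficients of level $i$ of a curve $x$ have Euclidean norm at most $D^{1/2}\|x\|_{L^r}$. A combination of wavelets of level $j$ has $L^r$ norm at most $CQ^{-1/r}$ times the $\ell^r$ norm of its coefficients. By (b), the operator of one block therefore has norm at most
$$C(D/Q)^\beta(D^{1/2}Q^{-1/r}+1)\le CD^{-\eta\beta}.$$
For rapidly growing $n_k$, the sum $\phi_1$ of these operators is compact and has norm at most $1/2$. Also $\phi_1^2=0$.

By (a) and (c), all coordinates of $x_t^{(l)}$ and $z_t^{(l)}$ have uniformly bounded variances. So the wavelet series converge uniformly, their norms $\|\cdot\|_H$ have uniformly bounded moments, and
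$$\|X_0(s)-X_0(s')\|_2\le C\sum_l2^{-l\beta}\min(1,2^l|s-s'|)\le C|s-s'|^\beta .$$
Thus (C1) and (C2) hold. Condition (C3) holds because the errors are Gaussian. Condition (C4) holds because $Z$ is distributed as the curve $Z^0$ of (4.1) plus an independent curve.

In Steps 3–5 we study the block of sample size $n$ and fix the parameters of all other blocks. The bounds are uniform in those parameters.

*Step 3: the data do not reveal $\iota$.* Dropping the conditioning on (a)–(c) changes total variation distances by $o(1)$, so we drop it in this step. The data of the block can be generated, for $-1\le t\le n$, by
$$A_t=\sum_{k=1}^n\sqrt{\vartheta_k}\,g_{tk}v_k,\qquad x_t^{(i)}=A_t+G_t,\qquad x_{t+1}^{(j)}=H(A_t+G_t')+\sigma G_t'',$$
where all $g_{tk},G_t,G_t',G_t''$ are independent and standard normal. Indeed, given the parameters and $x_t^{(i)}$, the vector $A_t+G_t'$ is $N(\Theta x_t^{(i)},I+\Theta)$.

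Hence the data depend on $\iota$ only through the $(n+2)\times D$ matrix with rows $\sqrt2A_t+(G_t+G_t')/\sqrt2$. This is a standard Gaussian matrix plus $n$ independent rank-one matrices. Change the law of the $\vartheta_k$ one at a time. Adding an independent matrix cannot increase total variation, so the total distance is at most $n$ times the distance for a single rank-one term.

For a single term with weight $\vartheta$, let $R_\vartheta$ be the likelihood ratio against the standard Gaussian matrix, averaged over $v$. Let $v'$ be an independent copy of $v$, and let $(x)_k$ denote the rising factorial. A Gaussian integral and the formula $E\langle v,v'\rangle^{2k}=(1/2)_k/(D/2)_k$ give
$$E(R_\vartheta R_{\vartheta'})=E\big(1-4\vartheta\vartheta'\langle v,v'\rangle^2\big)^{-(n+2)/2}=\sum_{k\ge0}c_k(4\vartheta\vartheta')^k,\qquad c_k=\frac{(1/2)_k}{k!}\,\frac{(n/2+1)_k}{(D/2)_k}.$$
Since $D\ge n+2$, we have $c_k\le C(n/D)^{k_0}$ for all $k>k_0$. The first $k_0$ moments match, so
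$$E\Big\{\int R_\vartheta\,d(\Pi_1-\Pi_0)\Big\}^2=\sum_{k>k_0}c_k4^k\Big\{\int\vartheta^k\,d(\Pi_1-\Pi_0)\Big\}^2\le Cn^{-\eta k_0}.$$
The laws of the data under $\iota=0$ and $\iota=1$ are therefore at total variation distance $O(n^{1-\eta k_0/2})+o(1)=o(1)$.

*Step 4: reduction to one number.* Let $Y$ be the Gaussian curve obtained from $Z$ by deleting level $j$ and replacing the covariance at level $i$ by $(1+\bar\vartheta)I$. Its law does not depend on the parameters of the block. Let $W=2^{-j\beta}\sum_{|\lambda|=j}\xi_\lambda e_\lambda$, with standard normal $\xi_\lambda$, be independent of $Y$. Write $F^{(a)}$ for the c.d.f. of $\|Y+aW\|$, and put
$$a_*=(\sigma^2+1+D^{-1}\operatorname{tr}\Theta)^{1/2}.$$
We claim that
$$d(F,F^{(a_*)})\prec n^{-1/2}.\tag{A.10}$$

In law, $Z=Z^0+V$ and $Y+a_*W=Z^0+V'$, where $Z^0,V,V'$ are independent centered Gaussian curves. Let $\Sigma_{\lambda\lambda'}$ be the difference between the covariances of the wavelet coefficients of $V$ and of $V'$. It vanishes unless $|\lambda|=|\lambda'|=l$ with $l\in\{i,j\}$. In that case $|\Sigma_{\lambda\lambda'}|\le n^{-1/2}2^{-2l\beta}$, by (c).

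Use $g_B$ with $N=n$ and a fixed $\tau$ such that $2^j\le n^\tau$. Gaussian interpolation gives
$$Eg_B(Z^0+V)-Eg_B(Z^0+V')=\frac12\int_0^1\sum_{\lambda,\lambda'}\Sigma_{\lambda\lambda'}\,E\,\partial_{e_\lambda}\partial_{e_{\lambda'}}g_B\big(Z^0+\sqrt x\,V+\sqrt{1-x}\,V'\big)\,dx .$$
For $|\lambda|=l$, the curve $\sum_{\lambda'}\Sigma_{\lambda\lambda'}e_{\lambda'}$ has norm at most $Cn^{-1/2}2^{-2l\beta}$. Condition on $V,V'$ and apply Lemma A.4 to $Z^0$. The display is then $\prec n^{-1/2}$, and part 3 of Lemma A.3 gives (A.10).

*Step 5: $F$ is sensitive to $a_*$.* The function $\Phi(a)=E\|Y+aW\|$ is convex and even. We show that, for a suitable $\sigma$ and all large $n$,
$$\Phi(\sigma)-\Phi(0)\ge2^{-j\beta}n^{-\eta}.\tag{A.11}$$

Let $s$ be the first maximizer of $|Y|$, and let $\varsigma$ be the sign of $Y(s)$. Choose a wavelet of level $j$ whose support lies within $C2^{-j}$ of $s$ but does not contain $s$. Choose a point $s'$ where that wavelet has absolute value at least $c$. Given $Y$, the variable $W(s')-W(s)$ is centered normal with standard deviation at least $c2^{-j\beta}$.

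Let $\omega$ be the modulus of continuity of $Y$ at distance $C2^{-j}$. Evaluating at $s$ and $s'$ gives
$$\|Y+\sigma W\|\ge\|Y\|+\sigma\varsigma W(s)+\big[\sigma\varsigma\{W(s')-W(s)\}-\omega\big]_+ .\tag{A.12}$$
Let $\sigma_l$ be the largest standard deviation of a normalized coefficient of $Y$ at level $l$. The Gaussian maximal inequality gives
$$E\omega\le C\sum_l\sigma_l\sqrt l\,2^{-l\beta}\min(1,2^{l-j}).$$
We have $\sigma_l\le2$, except at the upper levels of the other blocks, where $\sigma_l\le\sigma+2$. The distance of those levels from $j$ tends to infinity, so they contribute $o(\sqrt j\,2^{-j\beta})$. Hence $E\omega\le C_0\sqrt j\,2^{-j\beta}$ for large $n$, with $C_0$ independent of $\sigma$.

By Markov's inequality, $\omega\le2C_0\sqrt j\,2^{-j\beta}$ with probability at least $1/2$. Take expectations in (A.12). With $\xi$ standard normal and $n$ large,
$$\Phi(\sigma)-\Phi(0)\ge\tfrac12\,2^{-j\beta}P(c\sigma\xi\ge2C_0\sqrt j+1)\ge2^{-j\beta}\exp(-Cj/\sigma^2).$$
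Here $j\le C\log n$, and the constants do not depend on $\sigma$. A large $\sigma$ therefore gives (A.11).

By (a), there are numbers $\sigma\le a^-<a^+$ with $a^+-a^-\ge cn^{-\eta}$, such that $a_*\le a^-$ if $\iota=0$ and $a_*\ge a^+$ if $\iota=1$. Convexity, (A.11) and (A.9) give, for large $n$,
$$\Phi(a^+)-\Phi(a^-)\ge\frac{a^+-a^-}{\sigma}\{\Phi(\sigma)-\Phi(0)\}\ge c2^{-j\beta}n^{-2\eta}\ge n^{-\kappa_*-\varepsilon/2}.\tag{A.13}$$

*Step 6: conclusion.* Suppose that $d(\check F_n,F)<n^{-\kappa_*-\varepsilon}$. The variable $\|Y+a_*W\|$ has uniformly Gaussian tails, so (A.10) gives
$$\int_0^{\log n}\{1-\check F_n(z)\}\,dz=\Phi(a_*)+o(n^{-\kappa_*-\varepsilon/2}).$$
The function $\Phi$ is nondecreasing on $[0,\infty)$. By (A.13), comparing the integral with $\{\Phi(a^-)+\Phi(a^+)\}/2$ then identifies $\iota$. This cutoff depends only on $n$ and on the other blocks.

By Step 3, any test of $\iota$ errs with probability at least $1/2-o(1)$. Averaging over the other blocks, the prior mean of
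$$P\{d(\check F_{n_k},F)\ge n_k^{-\kappa_*-\varepsilon}\}$$
is at least $1/2-o(1)$ as $k\to\infty$. By the reverse Fatou lemma, the prior mean of the upper limit of these probabilities is at least $1/2$. Hence at least one of the models of Step 2 has the stated property. ∎

## References

[1] Aue, A., Norinho, D. D. and Hörmann, S. (2015). On the prediction of stationary functional time series. *J. Amer. Statist. Assoc.* **110** 378–392.

[2] Boldin, M. V. (1982). Estimation of the distribution of noise in an autoregression scheme. *Theory Probab. Appl.* **27** 866–871.

[3] Bosq, D. (2000). *Linear Processes in Function Spaces*. Springer, New York.

[4] Chen, J. and Sanz-Alonso, D. (2026). Optimal multiscale learning of linear operators. arXiv:2606.16913.

[5] Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Related Fields* **162** 47–70.

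[6] Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. *Appl. Comput. Harmon. Anal.* **1** 54–81.

[7] DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer, Berlin.

[8] Franke, J. and Nyarige, E. G. (2019). A residual-based bootstrap for functional autoregressions. arXiv:1905.07635.

[9] Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* **3** 100–118.

[10] Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *Adv. Neural Inf. Process. Syst.* **31**.

[11] Lee, S. and Wei, C.-Z. (1999). On residual empirical processes of stochastic regression models with applications to time series. *Ann. Statist.* **27** 237–261.

[12] Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113** 221–253.

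[13] Liang, V. and Borovkov, K. (2024). On time-dependent boundary crossing probabilities of diffusion processes as differentiable functionals of the boundary. arXiv:2401.16787.

[14] Liang, V. (2026). Taylor expansions for first-passage time distributions of Brownian motion with moving boundaries. arXiv:2611.25833.

[15] Mammen, E. (1996). Empirical process of residuals for high-dimensional linear models. *Ann. Statist.* **24** 307–335.

[16] Mas, A. and Roche, A. (2026). Minimax prediction in the functional autoregressive model. arXiv:2607.04823.

[17] Mendelson, S. (2015). Learning without concentration. *J. ACM* **62** Article 21.

[18] Neumeyer, N. and Selk, L. (2024). Testing for changes in the error distribution in functional linear models. arXiv:2411.04522.

[19] Paparoditis, E. and Shang, H. L. (2023). Bootstrap prediction bands for functional time series. *J. Amer. Statist. Assoc.* **118** 972–986.

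[20] Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *J. Roy. Statist. Soc. Ser. B* **58** 267–288.

[21] Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge Univ. Press.

[22] Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* **24** 3683–3710.

[23] Wang, J., Liu, R., Cheng, F. and Yang, L. (2014). Oracally efficient estimation of autoregressive error distribution with simultaneous confidence band. *Ann. Statist.* **42** 654–668.
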